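# How Coarse Can Finite Differences Be for Escaping Saddle Points?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-free methods for escaping saddle points often replace the gradient by coordinate-wise central differences with a smoothing parameter $\mu$. In dimension $d$, a value of order $\epsilon^{1/2}d^{-1/4}$ suffices to recognize a gradient of norm $\epsilon$, but existing accelerated methods shrink $\mu$ to $\epsilon^{13/8}d^{-1/2}$ in order to escape. How large can $\mu$ be if the number of iterations is to remain polylogarithmic in $d$? We show that the threshold is $\epsilon^{1/2}d^{-1/3}$, up to one logarithmic factor. Below it, randomly shifting $d^{2/3}$ coordinates before each Hessian-vector estimate finds an $\epsilon$-approximate second-order stationary point with $O(\epsilon^{-7/4}\log d)$ estimator calls. Above it, every randomized algorithm needs $\Omega(d^{1/3})$ calls, even if each call reveals the exact function values on a much larger stencil. At $\mu\asymp\epsilon^{1/2}d^{-1/4}$, every algorithm needs $\Omega(d)$ calls.

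## 1 Introduction

Many learning problems are non-convex and expose their objective only through its values. We consider

$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$

where $f$ has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. A point with a small gradient may be a saddle, so the goal is an $\epsilon$-approximate second-order stationary point (SOSP, see Definition 2).

With gradients, the cost of this goal barely depends on the dimension. Jin et al. (2017) proved that perturbed gradient descent needs $\tilde O(\epsilon^{-2})$ iterations. Acceleration gives $\tilde O(\epsilon^{-7/4})$ (Jin et al., 2018b; Allen-Zhu & Li, 2018), and this exponent is optimal in high dimension (Zhang et al., 2026).

Gradient-free methods inherit these rates through finite differences along the coordinate axes. Vlatakis-Gkaragkounis et al. (2019) used forward differences in perturbed gradient descent. Zhang et al. (2022) used central differences for negative curvature finding. Zhang & Gu (2023) reached $\tilde O(\epsilon^{-7/4})$ iterations of $O(d)$ function values each.

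These analyses make the step $\mu$ small enough for its bias to be negligible. A small step has a price, since evaluation errors are amplified by $1/\mu$. The theorems of Zhang & Gu (2023) use two very different steps: $\epsilon^{1/2}d^{-1/4}$ to test the gradient, and $\epsilon^{13/8}d^{-1/2}$ to escape. Treating the bias as an arbitrary gradient error does not improve the power of $d$. Indeed, the gradient error $\epsilon/\sqrt d$ tolerated by Jin et al. (2018a) corresponds to $\mu\asymp\sqrt{\epsilon/(\rho d)}$.

It is natural to ask whether escaping a saddle really requires finer differences than measuring a gradient, and by how much. To our knowledge, this has not been studied. It does require finer differences, and the correct exponent of $d$ is neither $1/4$ nor $1/2$.

**Table 1:** Smoothing parameter and number of estimator calls for finding an $\epsilon$-approximate SOSP. One call costs $2d$ function values. The dependence on $\ell$, $\rho$ and the initial gap is suppressed.

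| Reference | Smoothing parameter $\mu$ | Estimator calls |
|---|---|---|
| Zhang et al. (2022) | $1/\mathrm{poly}(d,1/\epsilon)$ | $\tilde O(\epsilon^{-2})$ |
| Zhang & Gu (2023) | $\tilde O(\epsilon^{13/8}d^{-1/2})$ | $O(\epsilon^{-7/4}\log(d/\epsilon))$ |
| **Theorem 1** | $\le c\,\epsilon^{1/2}d^{-1/3}/\log d$ | $O(\epsilon^{-7/4}\log d)$ |
| **Theorem 2** | $\ge C\epsilon^{1/2}d^{-1/3}$ | $\Omega(d^{1/3})$ |
| **Theorem 2** | $\Omega(\epsilon^{1/2}d^{-1/4})$ | $\Omega(d)$ |

**Contributions.**

- We introduce a *sparse dither*, which shifts $d^{2/3}$ random coordinates by at most $\mu$. It makes the bias of central differences Lipschitz in mean square, with constant $\rho\mu d^{1/3}$ (Lemma 2). Without it, the constant can be of order $\rho\mu\sqrt d$ (Proposition 1).
- We give an accelerated method that uses a single smoothing parameter, as large as $\tilde\Omega(\sqrt{\epsilon/\rho}\,d^{-1/3})$, and keeps the query complexity of Zhang & Gu (2023).
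- We prove that no algorithm based on coordinate stencils can use a step larger than $C\sqrt{\epsilon/\rho}\,d^{-1/3}$ without paying a polynomial factor in $d$. Higher-order difference formulas do not help.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and for the operator norms of matrices and multilinear forms. The standard basis is $e_1,\dots,e_d$, with $d\ge3$, and $D^j$ denotes the $j$-th derivative. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms. We assume $f(x_0)-\inf f\le\Delta_f$ and $\epsilon\le\ell^2/\rho$, and put

$$\kappa=\frac{\ell}{\sqrt{\rho\epsilon}},\qquad \bar\mu=\mu\sqrt{\frac\rho\epsilon},\qquad \bar\Delta=\Delta_f\sqrt{\frac{\rho}{\epsilon^3}}.$$

Replacing $f$ by $\sqrt{\rho/\epsilon^3}\,f(\sqrt{\epsilon/\rho}\;\cdot)$ turns $(\rho,\epsilon,\ell,\mu,\Delta_f)$ into $(1,1,\kappa,\bar\mu,\bar\Delta)$. We call these *normalized units*.

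### 2.2 Definitions

**Definition 1.** A twice differentiable $f$ is *$\ell$-smooth* if $\nabla f$ is $\ell$-Lipschitz. It is *$\rho$-Hessian Lipschitz* if $\nabla^2f$ is $\rho$-Lipschitz.

**Definition 2.** A point $x$ is an *$\epsilon$-approximate SOSP* if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.

**Definition 3.** A *stencil query* with step $\mu$ and center $x\in\mathbb R^d$ returns the exact values $f(x+\mu z)$ for all $z\in\mathbb Z^d$ with $\|z\|_1\le\max\{2,\sqrt d/30\}$.

One stencil query supplies $f(x)$, forward and central differences, and a full finite-difference Hessian. For large $d$, it also supplies high-order formulas. Our lower bound allows all of this, while our algorithm uses only central differences.

### 2.3 Zeroth-Order Gradient Estimator

The coordinate-wise estimator and its bias are

$$\hat\nabla f(x)=\sum_{i=1}^d\frac{f(x+\mu e_i)-f(x-\mu e_i)}{2\mu}e_i,\qquad b(x)=\hat\nabla f(x)-\nabla f(x).\tag{2}$$

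**Lemma 1** (Zhang & Gu, 2023, Lemma 1). *If $f$ is $\rho$-Hessian Lipschitz, then $\|b(x)\|\le\rho\sqrt d\,\mu^2/6$ for all $x$.*

Near a saddle, the derivative of $b$ also matters. It can cancel the negative curvature even when $b$ is small.

**Proposition 1.** *There is an absolute constant $C$ with the following property. If $\bar\mu\ge Cd^{-1/2}$, then some $\rho$-Hessian Lipschitz $f$ has $\nabla f(0)=0$ and $\lambda_{\min}(\nabla^2f(0))=-2\sqrt{\rho\epsilon}$, and yet*

$$\hat\nabla f(x)=2\sqrt{\rho\epsilon}\,x\quad\text{on}\quad\mathcal K=\Big\{x:\|x\|_\infty\le\mu/4,\ \Big|\sum_ix_i\Big|\le\mu\sqrt d\Big\}.$$

By concentration on the sphere, $\mathcal K$ contains all but a $1/d$ fraction of the centered ball of radius $c\mu\sqrt{d/\log d}$. After a uniform perturbation in such a ball, small gradient steps along $-\hat\nabla f$ therefore typically lead back to the saddle. This motivates a perturbation with fewer and larger entries.

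**Definition 4.** Let $k=\lfloor d^{2/3}\rfloor$, and let $S$ be a uniformly random $k$-subset of $\{1,\dots,d\}$. A *sparse dither* is a vector $u$ that vanishes outside $S$ and has independent $\mathrm{Unif}[-\mu,\mu]$ entries on $S$. In particular, $\|u\|\le\mu d^{1/3}$.

**Lemma 2.** *If $f$ is $\rho$-Hessian Lipschitz and $u$ is a sparse dither, then for all $x,y$,*

$$\mathbb E\|b(x+u)-b(y+u)\|^2\le\rho^2\mu^2d^{2/3}\|x-y\|^2.$$

The exponent comes from a balance. Shifting $k$ coordinates changes the Hessian by at most $\rho\mu\sqrt k$. On the remaining coordinates, the shift reduces the derivative of the bias to order $\rho\mu\sqrt d/k^{1/4}$. The two terms agree at $k=d^{2/3}$.

### 2.4 Zeroth-Order Hessian-Vector Product Estimator

Following Zhang et al. (2022), write $\mathcal H_f(x)w=\hat\nabla f(x+w)-\hat\nabla f(x)$. Their error bound contains the additive term $\rho\sqrt d\mu^2/3$. A dither gives a relative bound.

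**Lemma 3.** *Let $f$ be $\rho$-Hessian Lipschitz, let $u$ be a sparse dither, and set $\zeta(w)=\mathcal H_f(x+u)w-\nabla^2f(x)w$. For all $w,w'$,*

$$\|\zeta(w)\|\le\rho\big(\mu d^{1/3}+\tfrac12\|w\|\big)\|w\|+\tfrac13\rho\sqrt d\mu^2,\tag{3}$$

$$\big(\mathbb E\|\zeta(w)-\zeta(w')\|^2\big)^{1/2}\le\rho\big(2\mu d^{1/3}+\tfrac12\|w\|+\tfrac12\|w'\|\big)\|w-w'\|.\tag{4}$$

### 2.5 Hamiltonian

Like Jin et al. (2018b), we control momentum through an energy. For a symmetric matrix $A$, consider

$$p_{t+1}=p_t-h(Aw_t+\zeta_t),\qquad w_{t+1}=w_t+hp_{t+1}.\tag{5}$$

Put $w_{-1}=w_0-hp_0$ and $m_t=(w_t+w_{t-1})/2$. The classical modified energy of this recursion is

$$E_t=\|p_t\|^2+w_t^\top Aw_{t-1}=\|p_t\|^2+m_t^\top Am_t-\tfrac{h^2}4p_t^\top Ap_t.\tag{6}$$

Taking the inner product of $p_{t+1}-p_t$ with $p_t+p_{t+1}=(w_{t+1}-w_{t-1})/h$ gives

$$E_{t+1}-E_t=-h\langle\zeta_t,p_t+p_{t+1}\rangle.\tag{7}$$

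## 3 Algorithm Description

The algorithms and Lemmas 4 and 5 are stated in normalized units, with

$$K=\lceil2\sqrt\kappa\rceil,\quad h=\frac1K,\quad L=11+\lceil2\ln d\rceil,\quad T=KL,\quad r=\frac1{800L}.\tag{8}$$

We allow inexact values. The algorithms evaluate a fixed Borel function $\tilde f$ with $|\tilde f-f|\le\nu$, and we assume

$$\mu\le rd^{-1/3},\qquad\nu\le\mu r^2/d.\tag{9}$$

### 3.1 Zeroth-Order Accelerated Descent

The first routine is a heavy-ball method without friction, as in Marumo & Takeda (2023). It stops when the momentum becomes large, and it needs no dither.

**Algorithm 1** Descent$(x)$

1. Set $y_0=x$ and $p_0=0$.
2. For $t=0,\dots,K-1$:
   - Set $p_{t+1}=p_t-h\hat\nabla\tilde f(y_t)$ and $y_{t+1}=y_t+hp_{t+1}$.
   - If $\|p_{t+1}\|\ge1/2$, return $(\text{progress},y_{t+1})$.
3. Return $(\text{stationary},\frac1K\sum_{t<K}y_t)$.

**Lemma 4** (Progress or small gradient). *Assume (9), and let $y$ be the point returned by Algorithm 1. If the status is "progress", then $f(y)\le f(x)-1/12$. Otherwise, $\|\nabla f(y)\|\le1$ and $\|y-x\|\le1/2$.*

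### 3.2 Zeroth-Order Accelerated Descent with Dithered Negative Curvature Finding

The second routine is a Chebyshev recursion, in the spirit of Allen-Zhu & Li (2018). It starts with a random momentum and draws a fresh dither for each Hessian-vector estimate.

**Algorithm 2** Dithered Negative Curvature Finding$(x)$

1. Set $w_0=0$, and draw $p_0$ uniformly from the sphere of radius $r$.
2. For $t=0,\dots,T-1$:
   - Draw an independent sparse dither $u_t$.
   - Set $p_{t+1}=p_t-h\big(\mathcal H_{\tilde f}(x+u_t)w_t+\frac14w_t\big)$.
   - Set $w_{t+1}=w_t+hp_{t+1}$ and $m_{t+1}=(w_t+w_{t+1})/2$.
   - If $\|p_{t+1}\|^2+\frac14\|m_{t+1}\|^2\ge4r^2$, return $m_{t+1}/\|m_{t+1}\|$.
3. Return $\bot$.

**Lemma 5** (Negative curvature). *Assume (9). Any vector $v$ returned by Algorithm 2 is well defined and satisfies $v^\top\nabla^2f(x)v\le-1/8$. If $\lambda_{\min}(\nabla^2f(x))\le-1/2$, a vector is returned with probability at least $2/5$.*

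The main method alternates the two routines.

**Algorithm 3** Dithered Zeroth-Order Accelerated Method$(x_0,J)$

For $j=1,\dots,J$:

1. Run Algorithm 1 at $x_{j-1}$, and record the returned point as $\bar x_j$.
2. If the status is "progress", set $x_j=\bar x_j$.
3. Otherwise, run Algorithm 2 at $x_{j-1}$.
   - If it returns $\bot$, set $x_j=x_{j-1}$.
   - If it returns $v$, choose the sign of $v$ so that $\langle\hat\nabla\tilde f(x_{j-1}),v\rangle\le0$, and set $x_j=x_{j-1}+v/8$.

In the original units, we obtain the following guarantee.

**Theorem 1.** *Let $f$ be $\ell$-smooth and $\rho$-Hessian Lipschitz, and let $0<\delta\le1/2$. With $L=11+\lceil2\ln d\rceil$, suppose that*

$$\mu\le\frac{1}{800L\,d^{1/3}}\sqrt{\frac\epsilon\rho},\qquad0\le\nu\le\frac{\epsilon\mu}{(800L)^2d}.$$

*Run Algorithm 3 with $J=\lceil50(2000\bar\Delta+\ln(1/\delta))\rceil$. With probability at least $1-\delta$, at least nine tenths of $\bar x_1,\dots,\bar x_J$ are $\epsilon$-approximate SOSPs. The number of estimator calls, each using $2d$ function values, is*

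$$O\left(\Big(\frac{\Delta_f\ell^{1/2}\rho^{1/4}}{\epsilon^{7/4}}+\sqrt\kappa\log\frac1\delta\Big)\log d\right).$$

**Proof outline.** Appendix B proves the estimator bounds. In Appendix C, the energy identity (7) shows that every returned direction has negative curvature. We then couple two runs with common dithers, adapting the argument of Jin et al. (2017; 2018b). Bound (4) forces the runs to separate near a saddle, so at least one of them is likely to return a direction.

**Remark 1.** To obtain a single output, stop once $x_j$ has stayed fixed for $\lceil2\ln((2000\bar\Delta+1)/\delta)\rceil$ rounds, and return $\bar x_j$. At most $2000\bar\Delta+1$ distinct points $x_j$ occur. By Lemmas 4 and 5 and a union bound, the output is an SOSP with probability at least $1-\delta$.

**Remark 2.** The allowance for $\nu$ shows that the method does not rely on exact arithmetic to recover fine differences from coarse ones. We do not claim that this allowance is optimal. With Gaussian sampling and polynomially many queries, Jin et al. (2018a) tolerate $\nu\asymp\epsilon^{3/2}/(\sqrt\rho\,d)$.

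## 4 Lower Bound

### 4.1 An Aliased Saddle

We hide a random direction of negative curvature in a thin band, as Jin et al. (2018a) did for noisy values. Here the values are exact, and the concealment comes from periodicity.

Work with step $2\pi$, and fix $0<R\le d^{1/3}$. Draw $U$ uniformly from $[-\frac12,\frac12]^d$ and set $a=4U/\sqrt d$. Thus $\|a\|\le2$ and $\|a\|_\infty\le2/\sqrt d$. Define

$$\xi(x)=\langle a,x\rangle,\qquad s(x)=\sum_ia_i\sin x_i,\qquad q=\xi-s.$$

The functions $s^2$ and $\xi^2$ have the same Hessian at the origin, but $s$ is constant on every stencil. For $R>d^{1/4}$, the third derivative of $s^2$ is too large for our purpose, so we pass from $s^2$ to $\xi^2$ outside a band.

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[3,\infty)$. Fix a smooth, compactly supported $\chi$ with $\chi(y)=y$ on $[-2,2]$, and write $\chi_\beta(y)=\beta\chi(y/\beta)$. Put

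$$\Phi(x)=\phi(\|x\|^2/R^2),\qquad W=\sqrt d/R,\qquad w=\min\{R,d/R^3\}.$$

The hard function is

$$F_a=\frac R2\|x\|^2-R\,\Phi\,G,\qquad G=\begin{cases}s^2,&R\le d^{1/4},\\ \xi^2-2\chi_W(\xi)\chi_w(q)+\chi_w(q)^2,&R>d^{1/4}.\end{cases}\tag{10}$$

In the second case, $1\le w\le W\le R$, and hence

$$G=s^2\quad\text{on the open set }\{|\xi|<2w,\ |q|<2w\}.\tag{11}$$

The restriction $R\le d^{1/3}$ is what keeps this function Hessian Lipschitz.

**Lemma 6.** *There is an absolute constant $C_1\ge1$ such that $\|D^j(R\Phi G)\|\le C_1R^{3-j}$ everywhere, for $j=0,1,2,3$.*

Let $\mathbb B=\{\|x\|\le2R\}$, and let $\theta\le1/4$ be a small absolute constant. Call $x$ *blind* if $x\notin\mathbb B$, or if $G=s^2$ near $x$ and $|s(x)|\le\theta R$.

**Lemma 7.** *If $\theta$ is small enough and $\|a\|\ge1$, then every blind point satisfies $\|\nabla F_a(x)\|\ge R^2/(4C_1)$ or $\lambda_{\min}(\nabla^2F_a(x))\le-R/2$.*

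### 4.2 The Cost of a Coarse Stencil

A stencil of blind points reveals only the number $s(x)$, which is one linear measurement of $U$. Few such measurements cannot find a direction well correlated with $U$.

**Lemma 8.** *Let $1\le m<d$. Suppose $v_1,\dots,v_m$ are chosen successively, each as a Borel function of the preceding measurements $\langle U,v_i\rangle$. With probability at least $1-e^{-m}$, the projection of $U$ onto their span has squared norm at most $3m$.*

**Theorem 2.** *There are absolute constants $C,c>0$ such that the following holds. Suppose $\kappa\ge C$, $\bar\Delta\ge C$ and $\bar\mu\ge Cd^{-1/3}$, and let*

$$n=\big\lfloor c\min\{d^3\bar\mu^8,\ d\}\big\rfloor.$$

*There is a distribution over $\ell$-smooth, $\rho$-Hessian Lipschitz functions with $f(0)-\inf f\le\Delta_f$ that has the following property. For every randomized algorithm using stencil queries with step $\mu$, with probability at least $1-2e^{-n}$, no point of its first $n$ stencils is an $\epsilon$-approximate SOSP.*

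An output can be counted as the center of one more query, so the theorem also covers outputs that were never evaluated. The proofs are in Appendix D.

**Corollary 1.** *Fix $\ell,\rho,\epsilon,\Delta_f$ with $\kappa,\bar\Delta\ge C$, and let $d\to\infty$. The number of stencil queries needed to output an $\epsilon$-approximate SOSP with probability $2/3$ is*

- *$O(\log d)$ if $\bar\mu\le c'/(d^{1/3}\log d)$, for an absolute constant $c'>0$;*
- *$\Omega(d^{1/3})$ if $\bar\mu\ge Cd^{-1/3}$;*
- *between $\Omega(d)$ and $O(d\log d)$ if $\bar\mu=\Omega(d^{-1/4})$.*

*Proof.* For the first item, output a uniformly random $\bar x_j$ from Theorem 1 with $\delta=1/10$. The lower bounds follow from Theorem 2. For the last upper bound, run the same method with a sufficiently small step, obtaining each value as the center of its own stencil. ∎

**Remark 3.** At the step that just suffices for the gradient test, a whole stencil is thus worth no more than one function value for escaping a saddle, up to a logarithm. A method that pays $2d$ values per call then needs $\Omega(d^2)$ values.

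## 5 Conclusion

Coordinate-wise finite differences can escape saddle points in a nearly dimension-free number of iterations up to the step $\tilde\Theta(\sqrt{\epsilon/\rho}\,d^{-1/3})$, and no further. A sparse dither attains this threshold at the accelerated rate. The lower bound concerns axis-aligned stencils with a fixed step. It does not cover random directions or steps that are not multiples of $\mu$. The factor $\log d$ in the threshold remains open, as does the exact cost for $d^{-1/3}\ll\bar\mu\ll d^{-1/4}$.

# Appendix

## A Auxiliary Lemmas

**Lemma 9** (Nesterov, 2018, Lemma 1.2.4; Marumo & Takeda, 2023, Lemma 3). *If $f$ is $\rho$-Hessian Lipschitz, then*

$$\|\nabla f(x+v)-\nabla f(x)-\nabla^2f(x)v\|\le\tfrac\rho2\|v\|^2,\tag{12}$$

$$f(x+v)-f(x)\le\langle\nabla f(x),v\rangle+\tfrac12v^\top\nabla^2f(x)v+\tfrac\rho6\|v\|^3,\tag{13}$$

$$f(x+v)-f(x)\le\tfrac12\langle\nabla f(x)+\nabla f(x+v),v\rangle+\tfrac\rho{12}\|v\|^3.\tag{14}$$

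**Lemma 10** (Brunn–Minkowski; Ball, 1989). *Let $V\in\mathbb R^{d\times m}$ have orthonormal columns, with $m<d$. The density of $V^\top U$,*

$$g_V(y)=\mathrm{vol}_{d-m}\{x\in[-\tfrac12,\tfrac12]^d:V^\top x=y\},$$

*is even and log-concave, and $g_V\le g_V(0)\le2^{m/2}$.*

**Lemma 11.** *Use the parameters (8). Let $A$ be symmetric, with $h^2\|A\|\le1$ and $\lambda:=-\lambda_{\min}(A)\ge1/4$. Define $P_0=0$, $P_1=I$ and $P_{t+1}=(2I-h^2A)P_t-P_{t-1}$, and put $\sigma_t=\|P_t\|$. Then $\sigma_t$ is nondecreasing, $P_tv=\sigma_tv$ whenever $Av=-\lambda v$, and*

$$h\sigma_j\sigma_{t-j}\le\sigma_t\quad(0\le j\le t),\qquad h\sigma_T\ge100\sqrt d.$$

*Proof.* We have $P_t=\mathsf U_{t-1}(I-h^2A/2)$, where $\mathsf U_{t-1}$ is the Chebyshev polynomial of the second kind. The spectrum of its argument lies in $[1/2,\cosh\omega]$, where $\cosh\omega=1+h^2\lambda/2$. On $[-1,1]$ we have $|\mathsf U_{t-1}|\le\mathsf U_{t-1}(1)$, and $\mathsf U_{t-1}$ is nondecreasing on $[1,\infty)$. Hence $\sigma_t=\sinh(t\omega)/\sinh\omega$, attained at $v$.

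The first inequality follows from $\sinh\omega\ge h\sqrt\lambda\ge h/2$ and $2\sinh\alpha\sinh\beta\le\sinh(\alpha+\beta)$ for $\alpha,\beta\ge0$.

For the second, monotonicity in $\lambda$ lets us take $\lambda=1/4$. Then $\sinh(\omega/2)=h/4$, so $\omega\ge0.49h$ and $\sinh\omega\le h$. Thus $h\sigma_T\ge\sinh(0.49L)\ge100\sqrt d$. ∎

We also use the following fact. If $g(x)=\sum_ig_i(x_i)$ and $j\ge2$, then $D^jg$ is diagonal and has norm $\max_i|g_i^{(j)}(x_i)|$.

## B Proofs of the Estimator Bounds

### B.1 Proof of Lemma 2

Let $\tau\sim\mathrm{Unif}[-\mu,\mu]$ be independent of $(S,u)$.

*Step 1: an exchange inequality.* For every continuous vector field $g$ with $\sup\|g\|\le B$, we claim that

$$\mathbb E\sum_{i\notin S}g_i(x+u+\tau e_i)^2\le\frac{d-k}{k+1}B^2\le d^{1/3}B^2.\tag{15}$$

Choose $I$ uniformly outside $S$, and set $S'=S\cup\{I\}$ and $u'=u+\tau e_I$. Given $(S',u')$, the index $I$ is uniform on $S'$. The left side of (15) therefore equals

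$$(d-k)\,\mathbb E\,g_I(x+u')^2=\frac{d-k}{k+1}\,\mathbb E\sum_{i\in S'}g_i(x+u')^2.$$

All components are now evaluated at the same point, so the sum is at most $B^2$. Since $k+1>d^{2/3}$, this proves (15).

*Step 2: coordinates in $S$.* We have $b_i(y)=\mathbb E_\tau\partial_if(y+\tau e_i)-\partial_if(y)$. Thus $b$ is continuously differentiable, and for a fixed unit vector $v$,

$$(Db(y)v)_i=\mathbb E_\tau\big(\nabla^2f(y+\tau e_i)v\big)_i-\big(\nabla^2f(y)v\big)_i.\tag{16}$$

Each component is at most $\rho\,\mathbb E|\tau|=\rho\mu/2$ in absolute value. The coordinates in $S$ therefore contribute at most $\frac14\rho^2\mu^2d^{2/3}$ to $\|Db(x+u)v\|^2$.

*Step 3: coordinates outside $S$.* We interpolate as in the proof of the Landau–Kolmogorov inequality. For $\eta>0$, let

$$g(y)=\nabla^2f(y)v-\frac{\nabla f(y+\eta v)-\nabla f(y-\eta v)}{2\eta}.$$

By (12), $\|g\|\le\rho\eta/2$ everywhere. Substituting into (16) gives

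$$(Db(y)v)_i=\frac{b_i(y+\eta v)-b_i(y-\eta v)}{2\eta}+\mathbb E_\tau g_i(y+\tau e_i)-g_i(y).$$

Take $y=x+u$. Bound the first term by Lemma 1, and the second by Jensen's inequality and (15). Minkowski's inequality then gives

$$\Big(\mathbb E\sum_{i\notin S}(Db(x+u)v)_i^2\Big)^{1/2}\le\frac{\rho\sqrt d\mu^2}{6\eta}+\frac{\rho\eta}2(d^{1/6}+1).$$

For $\eta=\mu d^{1/6}/2$, the right side is at most $\frac56\rho\mu d^{1/3}$.

Since $\frac14+\frac{25}{36}<1$, we obtain $\mathbb E\|Db(x+u)v\|^2\le\rho^2\mu^2d^{2/3}$ for every fixed $x$ and unit $v$. Integrating along the segment from $y$ to $x$ and applying Minkowski's inequality completes the proof. ∎

### B.2 Proof of Lemma 3

Put $w_\alpha=\alpha w+(1-\alpha)w'$. Then

$$\zeta(w)-\zeta(w')=\int_0^1\big[\nabla^2f(x+u+w_\alpha)-\nabla^2f(x)\big](w-w')\,d\alpha+b(x+u+w)-b(x+u+w').$$

The integral has norm at most $\rho(\mu d^{1/3}+\frac12\|w\|+\frac12\|w'\|)\|w-w'\|$. Lemma 2 now gives (4). Taking $w'=0$, where $\zeta(0)=0$, and using Lemma 1 gives (3). ∎

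### B.3 Proof of Proposition 1

Use normalized units and the cutoffs $\phi,\chi$ of Section 4.1. Let $\psi$ be smooth, supported in $\{\frac12\le|y|\le2\}$, and equal to $\pm1$ on $\pm[\frac34,\frac54]$. Let $\varphi$ be smooth, equal to $0$ on $[-\frac14,\frac14]$ and to $1$ for $|y|\ge\frac12$. Define

$$\xi_0(x)=\frac1{\sqrt d}\sum_ix_i,\qquad N(x)=\sum_i\varphi(x_i)^2,\qquad g(x)=\chi(\xi_0(x))\,\phi(N(x))\sum_i\psi(x_i).$$

Where $N\le3$, at most three coordinates lie in the support of $\psi$, and $\|\nabla N\|^2\lesssim N\le3$. So all three factors of $g$ and their first three derivatives are bounded there by absolute constants. Elsewhere $g=0$. Hence $\|D^3g\|\le C_2$ for an absolute constant $C_2$. Also, $g$ vanishes near $0$.

If $\|x\|_\infty\le\frac14$ and $|\xi_0(x)|\le1$, then $g(x\pm e_i)=\pm\xi_0(x)+d^{-1/2}$. Every unit-step central difference of $g$ at such a point thus equals $\xi_0(x)$. Now set

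$$f(x)=\|x\|^2-2\xi_0(x)^2+\frac{4\mu^2}{\sqrt d}\,g(x/\mu).$$

Central differences are exact on quadratics. On $\mathcal K$, the contributions of the last two terms cancel, leaving $\hat\nabla f(x)=2x$. The origin is a critical point with least Hessian eigenvalue $-2$. Finally, $\|D^3f\|\le4C_2/(\mu\sqrt d)\le1$ when $\mu\ge4C_2/\sqrt d$. ∎

## C Proof of Main Results of Algorithm 3

We use normalized units throughout. By (9), replacing $f$ by $\tilde f$ changes an estimator call by at most $\sqrt d\,\nu/\mu\le r^2/\sqrt d$. Also $\sqrt d\mu^2\le r^2$, so Lemma 1 gives

$$\|\hat\nabla\tilde f-\nabla f\|\le\alpha:=2r^2<10^{-7}.$$

Note that $h\le1/2$ and $h^2\kappa\le1/4$.

### C.1 Proof of Lemma 4

Write $g_j=\hat\nabla\tilde f(y_j)$. Suppose that the routine returns $y_{t+1}$ with status "progress", and put $P=\|p_{t+1}\|\ge1/2$. All earlier momenta have norm below $1/2$.

For $j<t$, we have $h(g_j+g_{j+1})=p_j-p_{j+2}$. Thus (14) gives

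$$f(y_{j+1})-f(y_j)\le\tfrac12\langle p_j,p_{j+1}\rangle-\tfrac12\langle p_{j+1},p_{j+2}\rangle+\alpha hP+h^3/96.$$

For the last step, smoothness gives

$$f(y_{t+1})-f(y_t)\le\langle p_t-p_{t+1},p_{t+1}\rangle+\alpha hP+P^2/8.$$

Sum these inequalities, using $p_0=0$, $(t+1)h\le1$ and $\langle p_t,p_{t+1}\rangle\le P^2$. We obtain

$$f(y_{t+1})-f(x)\le-\tfrac38P^2+\alpha P+\tfrac1{384}\le-\tfrac1{12}.$$

If the status is "stationary", the path $y_0,\dots,y_K$ has length at most $1/2$. The returned average $y$ is therefore within $1/2$ of every $y_t$, including $y_0=x$. Moreover, $\frac1K\sum_{t<K}g_t=-p_K$. Average (12), expanded at $y$, over the points $y_t$ with $t<K$. The linear terms cancel, and $\|\nabla f(y)\|\le\frac12+\alpha+\frac18\le1$. ∎

### C.2 Proof of Lemma 5

Put $H=\nabla^2f(x)$ and $A=H+I/4$, so that $h^2\|A\|\le1$. Algorithm 2 is the recursion (5) with $\zeta_t=\mathcal H_{\tilde f}(x+u_t)w_t-Hw_t$.

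Let $\Gamma_t^2=\|p_t\|^2+\frac14\|m_t\|^2$. Call the run *active at time $t$* if $\Gamma_j<2r$ for all $1\le j\le t$. At such a time, $\|p_t\|\le2r$ and $\|w_t\|=\|m_t+\frac h2p_t\|\le5r$. By (3), including evaluation errors,

$$\|\zeta_t\|\le\tfrac72r\cdot5r+\tfrac13r^2+2r^2\le20r^2.$$

*Returned directions.* Suppose that the run returns at time $t\le T$, and write $\Gamma=\Gamma_t\ge2r$. We have $E_0=r^2$, and $\|p_j\|\le\Gamma$ for all $j\le t$. By (7),

$$E_t\le r^2+40Lr^2\Gamma=r^2+r\Gamma/20\le\Gamma^2/2.$$

By (6), $E_t\ge\frac34\|p_t\|^2+m_t^\top Hm_t+\frac14\|m_t\|^2$. Combining the two bounds,

$$m_t^\top Hm_t\le-\tfrac14\|p_t\|^2-\tfrac18\|m_t\|^2<0.$$

So $m_t\ne0$, and its Rayleigh quotient is at most $-1/8$.

*Probability of returning.* Suppose $\lambda_{\min}(H)\le-1/2$, and let $v$ be a corresponding unit eigenvector. Lemma 11 applies to $A$. Define a second run with the same dithers and initial momentum $p_0'=p_0-2\langle p_0,v\rangle v$. The two runs have the same distribution. For the analysis, continue both recursions up to time $T$.

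Let $\beta=\|p_0-p_0'\|$. A coordinate of a uniform unit vector has density at most $\sqrt{d/(2\pi)}$. Hence $\beta\ge r/(5\sqrt d)$ with probability at least $9/10$. Condition on such a $p_0$.

The difference $z_t=w_t-w_t'$ satisfies

$$z_t=hP_t(p_0-p_0')-h^2\sum_{j<t}P_{t-j}(\zeta_j-\zeta_j').$$

Let $\mathcal A_t$ be the event that both runs are active at time $t$, and put

$$Y_t=h^2\sum_{j<t}\sigma_{t-j}\|\zeta_j-\zeta_j'\|\mathbf 1_{\mathcal A_j}.$$

Since $p_0-p_0'$ is parallel to $v$, we have

$$\big|\,\|z_t\|-h\sigma_t\beta\,\big|\le Y_t\quad\text{on }\mathcal A_t.\tag{17}$$

The dither $u_j$ is independent of $(w_j,w_j',\mathbf 1_{\mathcal A_j})$. Evaluation errors contribute at most $4r^2/\sqrt d\le20r\beta$ to $\|\zeta_j-\zeta_j'\|$. So (4) and (9) give

$$\mathbb E\big[\|\zeta_j-\zeta_j'\|\mathbf 1_{\mathcal A_j}\big]\le7r\,\mathbb E\big[\|z_j\|\mathbf 1_{\mathcal A_j}\big]+20r\beta.$$

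We show by induction that $\mathbb EY_t\le h\sigma_t\beta/20$ for $t\le T$. This holds at $t=0$. If it holds before time $t$, then (17) gives $\mathbb E[\|z_j\|\mathbf 1_{\mathcal A_j}]\le2h\sigma_j\beta$ for all $j<t$. By Lemma 11,

$$\mathbb EY_t\le h^2r\beta\sum_{j<t}\sigma_{t-j}(14h\sigma_j+20)\le34Lr\cdot h\sigma_t\beta\le h\sigma_t\beta/20.$$

On $\mathcal A_T$ we have $\|z_T\|\le10r$, whereas $h\sigma_T\beta\ge20r$. So (17) forces $Y_T\ge h\sigma_T\beta/2$, which has probability at most $1/10$ by Markov's inequality.

Removing the conditioning, both runs fail with probability at most $1/5$. At least one succeeds with probability at least $4/5$. As they have the same distribution, each succeeds with probability at least $2/5$. ∎

### C.3 Proof of Theorem 1

In normalized units, the hypotheses are exactly (9). Call a round a *move* if it takes a progress step or a negative curvature step. By (13) and Lemma 5, a negative curvature step changes $f$ by at most

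$$\frac\alpha8-\frac1{1024}+\frac1{3072}\le-\frac1{2000}.$$

Together with Lemma 4, this shows that there are at most $2000\bar\Delta$ moves.

Call round $j$ *bad* if $\bar x_j$ is not an SOSP. Algorithm 1 is deterministic, so badness is determined by $x_{j-1}$. If a bad round has status "stationary", Lemma 4 implies $\lambda_{\min}(\nabla^2f(\bar x_j))<-1$, and hence $\lambda_{\min}(\nabla^2f(x_{j-1}))<-1/2$. By Lemma 5, every bad round is therefore a move with conditional probability at least $2/5$.

Let $B_j$ and $M_j$ count the bad rounds and the moves up to round $j$. Since $\frac54(\frac35+\frac25\cdot\frac12)=1$, the sequence $(5/4)^{B_j}2^{-M_j}$ is a supermartingale starting at $1$. By Markov's inequality, with probability at least $1-\delta$,

$$B_J\le\frac{M_J\ln2+\ln(1/\delta)}{\ln(5/4)}\le5\big(2000\bar\Delta+\ln(1/\delta)\big)\le J/10.$$

Each round uses at most $K+2T+1=O(\sqrt\kappa\log d)$ estimator calls. The identity $\bar\Delta\sqrt\kappa=\Delta_f\ell^{1/2}\rho^{1/4}\epsilon^{-7/4}$ gives the stated total. ∎

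## D Proof of the Lower Bound

### D.1 Proof of Lemma 6

The cutoff $\Phi$ is supported in $\mathbb B$ and satisfies $\|D^j\Phi\|\lesssim R^{-j}$. By the Leibniz rule, it suffices to prove $\|D^jG\|\lesssim R^{2-j}$ on $\mathbb B$ for $0\le j\le3$.

*Case $R\le d^{1/4}$.* On $\mathbb B$, we have $|s|\le4R$, $\|Ds\|\le2$ and $\|D^2s\|,\|D^3s\|\le2/\sqrt d$. Since $\max\{R,R^2\}\le\sqrt d$, it follows that $\|D^js\|\lesssim R^{1-j}$. The Leibniz rule gives the claim for $G=s^2$.

*Case $d^{1/4}<R\le d^{1/3}$.* Here $w=W^2/R\ge1$ and $1\le W\le R$. Using $|1-\cos y|\le|y|$, we have on $\mathbb B$

$$\|Dq\|\le\|a\|_\infty\|x\|\le\frac4W,\qquad\|D^2q\|,\|D^3q\|\le\frac2{\sqrt d}=\frac2{RW}.$$

Let $Q=\chi_w(q)$. Because $w\ge1$, the first three derivatives of $\chi_w$ are bounded by absolute constants. The chain rule gives

$$|Q|\lesssim\frac{W^2}R,\quad\|DQ\|\lesssim\frac1W,\quad\|D^2Q\|\lesssim\frac1{RW}+\frac1{W^2},\quad\|D^3Q\|\lesssim\frac1{RW}+\frac1{RW^2}+\frac1{W^3}.$$

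Since $W^2\ge R$ and $W\ge1$, these bounds imply $\|D^jQ\|\lesssim W^{2-j}/R\le W^{1-j}$.

The function $X=\chi_W(\xi)$ also satisfies $\|D^jX\|\lesssim W^{1-j}$. As $G-\xi^2=Q(Q-2X)$, we obtain

$$\|D^j(G-\xi^2)\|\lesssim W^{3-j}/R\le R^{2-j}.$$

Finally, $\|D^j(\xi^2)\|\lesssim R^{2-j}$ on $\mathbb B$. ∎

### D.2 Proof of Lemma 7

Near the origin, $\Phi=1$ and $G=s^2$. Thus $\nabla^2F_a(0)=R(I-2aa^\top)$, whose least eigenvalue is at most $-R$. By Lemma 6, the Hessian is $C_1$-Lipschitz. Its least eigenvalue is therefore at most $-R/2$ whenever $\|x\|\le R/(2C_1)$.

Now let $x$ be blind with $\|x\|>R/(2C_1)$. Outside $\mathbb B$, the gradient of $R\Phi G$ vanishes. Inside $\mathbb B$,

$$\|\nabla(R\Phi G)(x)\|\le R\big(4|s(x)|+s(x)^2\|\nabla\Phi(x)\|\big)\lesssim\theta R^2.$$

Choose $\theta$ so that this is at most $R^2/(4C_1)$. Then $\|\nabla F_a(x)\|\ge R\|x\|-R^2/(4C_1)\ge R^2/(4C_1)$. ∎

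### D.3 Proof of Lemma 8

By Gram–Schmidt, we may assume that the $v_j$ are orthonormal. A redundant vector can be replaced by a new direction, which only enlarges the span. Continue the sequence to an orthonormal basis, with each $v_j$ a Borel function of $y_1,\dots,y_{j-1}$, where $y_i=\langle U,v_i\rangle$.

The map $(y_1,\dots,y_d)\mapsto\sum_jy_jv_j(y_{<j})$ is a bijection of $\mathbb R^d$ that preserves Lebesgue measure. To see this, fix $y_1$, apply induction in $v_1^\perp$, and use Fubini's theorem. Integrating out the last $d-m$ coordinates in the same way, $y=(y_1,\dots,y_m)$ has density $g_{V(y)}(y)$, where $V(y)=(v_1,\dots,v_m)$.

It suffices to bound $g=g_V$ uniformly over fixed $V$. For $\lambda\in\mathbb R^m$, the inequality $\sinh(t)/t\le e^{t^2/6}$ and a change of variables give

$$e^{\|\lambda\|^2/24}\ge\mathbb Ee^{\langle V\lambda,U\rangle}=2^{-m}\int g\Big(\frac{y+z}2\Big)e^{\langle\lambda,y+z\rangle/2}\,dz.$$

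By Lemma 10, $g(\frac{y+z}2)\ge\sqrt{g(y)g(z)}\ge2^{-m/4}\sqrt{g(y)}\,g(z)$. Since $g$ is an even density, $\int g(z)e^{\langle\lambda,z\rangle/2}dz\ge1$. Therefore

$$e^{\|\lambda\|^2/24}\ge2^{-5m/4}\sqrt{g(y)}\,e^{\langle\lambda,y\rangle/2}.$$

Taking $\lambda=6y$ gives $g_V(y)\le2^{5m/2}e^{-3\|y\|^2}$ for every $V$ and $y$. For the adaptive measurements, it follows that

$$\mathbb Ee^{\|y\|^2}\le2^{5m/2}(\pi/2)^{m/2}=(4\sqrt\pi)^m\le e^{2m}.$$

Markov's inequality gives $\Pr(\|y\|^2>3m)\le e^{-m}$. ∎

### D.4 Proof of Theorem 2

*Scaling.* Use normalized units, and set

$$\gamma=\frac{\bar\mu}{2\pi},\qquad R=\frac{4C_1}\gamma,\qquad f(x)=\frac{\gamma^3}{C_1}F_a(x/\gamma).$$

Take $C=64C_1^3$, so that $\bar\mu\ge Cd^{-1/3}$ implies $R\le d^{1/3}$. By Lemma 6, $f$ is $1$-Hessian Lipschitz and $8C_1$-smooth, and $f(0)-\inf f\le64C_1^3$. So $f$ belongs to the required class. Stencil queries to $f$ with step $\bar\mu$ are equivalent to stencil queries to $F_a$ with step $2\pi$.

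If $\|a\|\ge1$ and $x/\gamma$ is blind, Lemma 7 gives $\|\nabla f(x)\|\ge4$ or $\lambda_{\min}(\nabla^2f(x))\le-2$. Such an $x$ is not an SOSP. By Hoeffding's inequality,

$$\Pr(\|a\|<1)=\Pr\Big(\sum_iU_i^2<d/16\Big)\le e^{-d/72}.$$

It remains to show that all queried points are likely to be blind. Take $c=\theta^2/(400(8\pi C_1)^8)$, so that

$$n\le\frac{\theta^2}{400}\min\Big\{\frac{d^3}{R^8},d\Big\}=\frac{\theta^2w^2d}{400R^2}.\tag{18}$$

We may assume $n\ge1$. Then $d\ge3600$ and $2n<d$.

*An ideal run.* Fix the algorithm's internal randomness, and run it on

$$F_a^\circ=\tfrac R2\|x\|^2-R\Phi s^2.$$

If a stencil misses $\mathbb B$, its values do not depend on $a$. Otherwise, let $x'$ be its first point in $\mathbb B$, in a fixed ordering, and reveal $\xi(x')$ and $s(x')$. Since $s$ is constant on the stencil, these numbers determine the entire answer. They are inner products of $a$ with $x'$ and $(\sin x_i')_i$, both of norm at most $2R$.

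The first $n$ queries can thus be simulated by $2n$ adaptive linear measurements, padding with zero vectors when necessary. By Lemma 8 and (18), with probability at least $1-e^{-2n}$, every such $x'$ satisfies

$$|\xi(x')|,\ |s(x')|\le2R\cdot\frac4{\sqrt d}\sqrt{6n}\le20R\sqrt{n/d}\le\theta w.\tag{19}$$

*Comparison with the real run.* Assume (19), and consider a stencil that meets $\mathbb B$. All its points satisfy $|s|\le\theta w\le\theta R$. If $R\le d^{1/4}$, they are therefore blind.

If $R>d^{1/4}$, each of its points differs from $x'$ by $2\pi z$ with $\|z\|_1\le\sqrt d/15$. This changes $\xi$ and $q$ by at most

$$2\pi\|a\|_\infty\|z\|_1\le4\pi/15<1\le w.$$

Hence $|\xi|,|q|\le2\theta w+w<2w$ on the stencil, and (11) shows that its points are blind.

At blind points, $F_a=F_a^\circ$. By induction on the queries, the real and ideal runs coincide, and every point of the first $n$ stencils is blind. The total failure probability is at most $e^{-2n}+e^{-d/72}\le2e^{-n}$. Averaging over the algorithm's internal randomness completes the proof. ∎
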